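# Multi-resolution Gaussian process models with bounded overlap: when one basis function serves every smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-resolution lattice model builds a spatial field from shifts and dilates of one compactly supported function, and controls smoothness through the weights given to its levels. We determine when one such function can serve every Matérn smoothness, in the sense that the two covariances bound each other up to constant factors. The lattices are refined by an integer similarity matrix, the levels are independent, the coefficient covariances are uniformly well conditioned, and no variance normalization is applied. A universal basis function exists if and only if the dimension is one, or the dimension is two and the lattice rotates through an irrational multiple of π at each level. The function is infinitely smooth, and its support need be barely larger than one lattice cell. Its shifts and dilates form a frame for every Sobolev space $H^t$, $t>0$. For the usual dyadic lattice in the plane, the greatest smoothness attainable with support radius $\theta$ is $\pi\theta^2+O(\theta)$, whereas polynomial reproduction within a level gives only order $\theta$. Kriging with these bases is within a constant factor of optimal for every design. The functions are not claimed to be radial or positive definite, and the constants, which depend on the smoothness, are not estimated.

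**Keywords:** Multi-resolution, Kriging, Matérn covariance, Sobolev frame, Strang–Fix conditions

## 1 Introduction

Methods for large spatial data sets have to combine sparse computation with a flexible covariance. Nychka, Bandyopadhyay, Hammerling, Lindgren and Sain (2013) do this with a multi-resolution (MR) model, known through the `LatticeKrig` package. One compactly supported function is placed at the nodes of successively finer lattices, and its overlap with its neighbors is held fixed. The fixed overlap makes the matrices sparse. Flexibility comes from the variances assigned to the levels.

Their theoretical question is whether these variances alone can produce different degrees of smoothness. They answer it for a surrogate in which each lattice sum is replaced by a convolution. Geometric weights then give the spectral decay of a Matérn process, over a range of smoothness set by the order of the Wendland basis function. That restriction enters only through the decay of the Fourier transform of the basis function, and they conjecture that the particular choice of function is unimportant. One might therefore hope that an infinitely smooth function would give a single sparse basis for the whole Matérn family.

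Classical approximation theory suggests the opposite for the actual lattice model. A single level has approximation order $k$ essentially only when it reproduces the polynomials of degree below $k$ (Strang and Fix 1973). In the plane this requires at least $k(k+1)/2$ overlapping basis functions. Moreover, a compactly supported solution of a finite two-scale refinement equation cannot be infinitely smooth (Daubechies and Lagarias 1991).

This work shows that the answer depends on how the lattices are nested. On the dyadic planar lattice no basis function serves every smoothness, although the limit is of the order of the square of the classical one. If the lattice is instead refined by multiplication by $2+i$, a universal basis function exists. It can have the support of the Wendland function and be uniformly as close to it as we please. On the line no change to the lattice is needed.

The construction has two main ideas. Suppose that the dilation multiplies different Taylor terms of a smooth function by different factors. Then one number per node, followed across the levels, is enough to recover any given number of Taylor coefficients. A matrix completion argument converts this statement about one measurement per node into a statement about one basis function per node. The second idea is that the solutions for successive orders differ by invertible changes of coefficients, so they can be adjusted to converge.

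The earlier Sobolev frames known to us pay for smoothness in one of three ways.

- B-spline frames (Han and Shen 2009a) and perturbation constructions (Kyriazis and Petrushev 2002) cover a finite range of smoothness. The support or the oversampling grows with that range. Bui and Laugesen (2008) obtain Sobolev spanning results under conditions of Strang–Fix type.
- Nonstationary constructions (Dyn and Ron 1995, Han and Shen 2009b) reach all orders. The function changes with the level, and its overlap is unbounded.
- Quarkonial decompositions (Triebel 2001) reach all orders with a fixed support, but use infinitely many functions per node.

Our construction uses one function, the same at all levels, with bounded overlap. Refinement across several scales was studied by Dekel and Dyn (2002). One step of our proof is the residual correction scheme of Floater and Iske (1996), with a convergence argument of the type in Wendland (2010). Gollwitzer et al. (2026) is a recent study of that scheme.

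Section 2 defines the model. Section 3 states the two theorems, and Section 4 gives their consequence for prediction. Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 The spatial model

### 2.1 Lattices and basis functions

Let $A$ be a $d\times d$ integer matrix of the form $A=\rho O$, where $\rho>1$ and $O$ is orthogonal. The nodes at level $l\ge0$ form the lattice $A^{-l}\mathbb Z^d$, and these lattices are nested. For a bounded, compactly supported real function $\phi$, the basis functions are

$$\phi_{l,k}(x)=\phi(A^lx-k),\qquad k\in\mathbb Z^d .$$

The unit cell is $Q=[-1/2,1/2]^d$. Nychka et al. take $d=2$, $A=2I$ and a Wendland function with support radius $2.5$.

We call $A$ *nonresonant* if $d=1$, or if $d=2$ and $O$ is a rotation through an irrational multiple of $\pi$. An example is

$$A=\begin{pmatrix}2&-1\\1&2\end{pmatrix}. \tag{1}$$

Its angle $\vartheta$ satisfies $e^{2i\vartheta}=(3+4i)/5$, which is not an algebraic integer and so is not a root of unity. Each level is still a square lattice, with five times the node density of the preceding one.

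### 2.2 The MR process

Given positive summable weights $\alpha_l$, let

$$g(x)=\sum_{l\ge0}\sqrt{\alpha_l}\sum_k c^l_k\,\phi_{l,k}(x). \tag{2}$$

The vectors $\boldsymbol c^l$ are independent and Gaussian with mean zero. We assume throughout that their covariances satisfy

$$c_1I\preceq\boldsymbol P_l\preceq c_2I,\qquad 0<c_1\le c_2<\infty, \tag{3}$$

uniformly in $l$. On a bounded domain this is needed only for the basis functions that meet the domain.

The planar spatial autoregression of Nychka et al. has $\boldsymbol P_l=\boldsymbol B_l^{-2}$, with the spectrum of $\boldsymbol B_l$ in $[\kappa_l^2,\kappa_l^2+8]$. It satisfies (3) when the $\kappa_l$ stay in a compact subset of $(0,\infty)$. We do not apply their optional normalization of the marginal variance.

### 2.3 Comparable covariances

Let $K$ be the covariance of (2). Let $K_\nu$ be the Matérn covariance with smoothness $\nu$, unit variance and any fixed range. Two covariances are *comparable*, written $K\asymp K'$, if there is a constant $C$ such that

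$$C^{-1}\sum_{i,j}a_ia_jK'(x_i,x_j)\le\sum_{i,j}a_ia_jK(x_i,x_j)\le C\sum_{i,j}a_ia_jK'(x_i,x_j)$$

for all finite sets of locations and all real $a_i$. This holds exactly when the reproducing kernel Hilbert spaces (RKHS) coincide with equivalent norms (Aronszajn 1950).

By (3), comparability does not depend on the choice of $\boldsymbol P_l$. We may therefore take $\boldsymbol P_l=I$, and the RKHS is then the image of $\ell^2$ under (2). The RKHS of $K_\nu$ is the Sobolev space $H^{\nu+d/2}$.

We say that $\phi$ *attains* $\nu$ if the weights $\alpha_l=\rho^{-2\nu l}$ give $K\asymp K_\nu$ on $\mathbb R^d$. It is *universal* if it attains every $\nu>0$.

## 3 Properties of the covariance model

### 3.1 A universal basis function

**Theorem 3.1.** *A bounded, compactly supported universal function exists if and only if $A$ is nonresonant.*

*More precisely, let $A$ be nonresonant and let $\Omega$ be a bounded open set containing $Q$. Let $\phi_0$ be continuous, vanish outside $\Omega$, and satisfy $\sum_k\phi_0(x-k)>0$ for all $x$. For every $\varepsilon>0$ there is a $C^\infty$ function $\phi$, vanishing outside $\Omega$, with $\|\phi-\phi_0\|_\infty<\varepsilon$ and the following properties.*

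1. *$\phi$ is universal.*
2. *For any summable nonincreasing weights with $\inf_l\alpha_{l+1}/\alpha_l>0$, the covariance $K$ is comparable to the stationary isotropic covariance with spectral density*
$$S(\xi)=\alpha_l\rho^{-ld}\quad\text{for }\rho^l\le1+|\xi|<\rho^{l+1}.$$
3. *For every $t>0$, the family $\{\rho^{-l(t-d/2)}\phi_{l,k}: l\ge0,\ k\in\mathbb Z^d\}$ is a frame for $H^t(\mathbb R^d)$.*

Two choices of $\Omega$ are of interest. If $\Omega$ is a slight enlargement of $Q$, the average number of basis functions per level that are nonzero at a location is arbitrarily close to one. If $\Omega$ is the disc of radius $2.5$ and $A$ is given by (1), then $\phi_0$ can be the Wendland function of Nychka et al.

### 3.2 Overlap and smoothness on the dyadic lattice

Now let $d=2$ and $A=2I$. For a bounded open convex set $\Omega$, let $\nu^*(\Omega)$ be the supremum of the values of $\nu$ attained by functions vanishing outside $\Omega$, or zero if there are none. Put

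$$N_-=\#\{k\in\mathbb Z^2:Q+k\subset\Omega\},\qquad N_+=\#(\Omega\cap\mathbb Z^2).$$

**Theorem 3.2.** *For the dyadic planar lattice and any bounded open convex $\Omega$,*

$$N_--1\le\nu^*(\Omega)\le N_+ .$$

*For each $0<\bar\nu<N_--1$, a single $C^\infty$ function vanishing outside $\Omega$ attains every $\nu\in(0,\bar\nu]$. In particular, a disc of radius $\theta$ has $\nu^*=\pi\theta^2+O(\theta)$ as $\theta\to\infty$.*

For a slightly enlarged $n\times n$ block of cells, $N_-=N_+=n^2$, so the limit is determined to within one. By comparison, reproduction of the polynomials of degree below $k$ within one level requires $k(k+1)/2\le\operatorname{area}(\Omega)$.

The upper bound here, and the nonexistence part of Theorem 3.1, hold more generally. They apply to arbitrary positive summable weights, and to comparability on any open set containing the origin.

For the disc of radius $2.5$ centered at the origin, $8\le\nu^*\le21$. The Appendix also shows that on this lattice no radial function with that support attains any $\nu>8$. Thus a smoother radial function cannot, by itself, extend the original model to the whole Matérn family.

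## 4 Spatial prediction

Suppose that $y_i=Z_i^T\boldsymbol d+g_0(x_i)+\epsilon_i$ for $1\le i\le n$. The field $g_0$ has mean zero and covariance $K_\nu$. The errors have mean zero and known variance $\sigma^2\ge0$, and are uncorrelated with each other and with $g_0$. The target is $Z_0^T\boldsymbol d+g_0(x_0)$, and we assume that a linear unbiased predictor exists.

**Corollary 4.1.** *Let $\phi$ attain $\nu$ and let $\alpha_l=\rho^{-2\nu l}$. There is a constant $C$, independent of $n$, the locations, the covariates and $\sigma^2$, with the following properties.*

1. *The universal Kriging predictor computed from the MR model has mean squared error at most $C$ times that of the Matérn predictor.*
2. *Its reported variance is within a factor $C$ of its true mean squared error.*

*If $\sigma^2>0$, both statements remain true when only the levels $l\le L$ are kept, provided that $\rho^{2\nu L}\ge C(1+n/\sigma^2)$.*

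With a universal $\phi$, one basis therefore serves every smoothness, and only the weights and the number of levels change. For fixed $\nu$ and $\sigma^2>0$, each row of the basis matrix has $O(\log n)$ nonzero entries.

## 5 Discussion and conclusions

Bounded overlap does not by itself limit the smoothness of an MR model, because the levels can together supply an accuracy that none has separately. The obstruction is resonance, in which the dilation scales several Taylor terms by the same factor. Those terms must then be separated within a single level. In the dyadic plane there are $k+1$ of them in degree $k$, and Theorem 3.2 shows that this count gives essentially the whole restriction. An irrational rotation removes the resonance.

These are existence results. We have not estimated the comparison constants, and the proof suggests that they are very large for large $\nu$. Comparability also does not imply equivalence of the Gaussian measures, or a Kriging efficiency tending to one. It remains open whether a universal function can be radial or positive definite, and whether it can be combined with variance normalization.

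## Appendix

### Outline of proof

Section A.1 proves the negative statements. Section A.2 introduces an algebra of multi-level coefficient arrays. Section A.3 reduces a basis with many functions per node to a basis with one. This gives Theorem 3.2 in Section A.4, and a limit gives Theorem 3.1 in Section A.5. The corollary is proved in Section A.6, and five lemmas are collected at the end.

### A.1 The obstruction

Suppose that $K\asymp K_\nu$ on an open set $D$ containing the origin, for some positive summable weights. Let $0\le k<\nu$ be an integer. The common RKHS is the restriction of $H^{\nu+d/2}$ to $D$, so its derivatives of order $k$ at the origin are continuous functionals. It is also the closed span of the restricted basis functions.

For large $l$ the support of $\phi_{l,0}$ lies in $D$, and hence $\phi\in C^k$. Let $N_\phi$ be the number of integer points in the interior of the support of $\phi$. At all other integer points, the derivatives of $\phi$ of order $k$ vanish.

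Suppose that $P\mapsto P\circ A^T$ has an eigenspace of dimension greater than $N_\phi$ among the complex homogeneous polynomials of degree $k$. Let $z$ be its eigenvalue. Some nonzero $P$ in this eigenspace satisfies $(P(\partial)\phi)(j)=0$ for all $j\in\mathbb Z^d$. Then

$$(P(\partial)\phi_{l,j})(0)=z^l\,(P(\partial)\phi)(-j)=0\qquad\text{for all }l,j.$$

A nonzero continuous functional thus vanishes on a dense subspace, which is a contradiction.

For $A=2I$ in the plane, the homogeneous polynomials of degree $k$ form one eigenspace of dimension $k+1$. Taking $k=N_+$ proves the upper bound in Theorem 3.2.

If $A$ is resonant, there are two linearly independent homogeneous eigenpolynomials $P_1,P_2$ with the same degree and eigenvalue.

- For a planar rotation through a rational multiple of $\pi$, take $(\xi_1\pm i\xi_2)^a$ for a suitable $a\ge1$.
- In every other case $O$ has two complementary invariant subspaces. Take the squared lengths of the projections onto them.

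The products $P_1^iP_2^{N_\phi-i}$, $0\le i\le N_\phi$, are linearly independent and share an eigenvalue. So comparability fails for all large $\nu$, which proves necessity in Theorem 3.1.

Finally, let $\phi$ be radial with support radius $2.5$, let $A=2I$ and let $\nu>8$. Take

$$P=\xi_1\xi_2(\xi_1^2-\xi_2^2)(a|\xi|^4+b\,\xi_1^2\xi_2^2).$$

Then $P(\partial)\phi$ is odd under reflection in the axes and the diagonals, and so vanishes on them. The remaining integer points in the disc are the eight images of $(2,1)$. Some nonzero $(a,b)$ makes $P(\partial)\phi$ vanish there too, which gives the same contradiction.

### A.2 Notation for the construction

Let $\Omega$ be bounded and open. Let $\Lambda\subset\mathbb Z^d$ contain $0$ and satisfy $Q+\Lambda\subset\Omega$. Fix $\eta>0$ so that all points within distance $3\eta$ of $Q+\Lambda$ lie in $\Omega$. Put $\theta=\sup_\Omega|x|$, and let $N$ be the largest number of integer translates of $\Omega$ with a common point.

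Write $C_0(\Omega)$ for the continuous functions vanishing outside $\Omega$. Write $\mathcal D$ for the $C^\infty$ functions supported within distance $\eta$ of $Q$.

**The algebra.** We use every $m_0$-th level. Put $M=A^{m_0}$ and $\mu=\rho^{m_0}$, where always $\mu\ge1+\theta/\eta$. A *map of level $m$* is

$$\gamma(x)=M^{-m}(x+k),\qquad k\in\mathbb Z^d .$$

Its node is $\gamma(0)$, and it acts on functions by $\gamma f=f\circ\gamma^{-1}=f(M^m\cdot-k)$. Levels add under composition.

Let $\Gamma$ be the set of maps with $\gamma(\Omega)\subset\Omega$. It is closed under composition and is finite at each level. Its only member of level zero is the identity. By the choice of $\mu$,

$$\text{a map of positive level with node within }2\eta\text{ of }Q+\Lambda\text{ belongs to }\Gamma. \tag{4}$$

Let $\widehat{\mathcal A}$ be the algebra of formal real series $a=\sum_{\gamma\in\Gamma}a_\gamma\gamma$, and let $a_m$ be the part of level $m$. A series with nonzero constant term is invertible in $\widehat{\mathcal A}$. For $s\ge0$ put

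$$|a_m|=\sup_x\sum_{\gamma\text{ of level }m}|a_\gamma|\,1_{\gamma(\Omega)}(x),\qquad \|a\|_s=\sum_m\mu^{sm}|a_m| .$$

The quantity $|a_m|$ lies between the largest absolute coefficient of $a_m$ and $N$ times that coefficient. Also $|a_mb_{m'}|\le|a_m||b_{m'}|$.

Thus $\mathcal A_s=\{a:\|a\|_s<\infty\}$ is a Banach algebra. It acts on $C_0(\Omega)$, with $\|af\|_\infty\le\|a\|_0\|f\|_\infty$. If $s$ is an integer, $a\in\mathcal A_s$ and $f\in\mathcal D$, then termwise differentiation gives $af\in C^s$. A *unit* of $\mathcal A_s$ is an element with a two-sided inverse in $\mathcal A_s$. The norm of a matrix over $\mathcal A_s$ is the sum of the norms of its entries.

We say that $\psi\in C_0(\Omega)$ has *order $s$* if, for some $q$ and $C$, every $f\in\mathcal D$ can be written as

$$f=a\psi,\qquad\|a\|_s\le C\|f\|_{C^q}.$$

Multiplication of $\psi$ by a unit of $\mathcal A_s$ preserves this property.

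**Taylor coefficients.** Fix an integer $q\ge1$. Let $\boldsymbol\pi$ be the column of the $r$ monomials of degree below $q$. Let $\mathsf j(f)$ be the row for which $\mathsf j(f)\boldsymbol\pi$ is the Taylor polynomial of $f$ at zero. For smooth $f$ supported within $2\eta$ of $Q$, put

$$J_m(f)=\sum_{\gamma\text{ of level }m}\mathsf j(f\circ\gamma)\,\gamma,\qquad J(f)=\sum_{m\ge1}J_m(f).$$

By (4), $J(f)$ is a row over $\widehat{\mathcal A}$.

Fix a smooth probability density supported in the unit ball and rescale it to radius $\eta/q$. Let $\chi$ be the convolution of $1_Q$ with $q$ copies of it. This is the usual cutoff with controlled derivatives (Hörmander 1983, Section 1.4). We have $\chi\in\mathcal D$ and $\sum_k\chi(\cdot-k)=1$. Put

$$\boldsymbol h=\chi\boldsymbol\pi,\qquad Z=I+J(\boldsymbol h),$$

where $J(\boldsymbol h)$ has rows $J(h_i)$. The entries of $\boldsymbol h$ are the partition of unity elements of Melenk and Babuška (1996).

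**One measurement per node.** Let $\ell_j$ be real homogeneous polynomials of degree $j$, for $0\le j<q$. For $\lambda>0$ define the real column $w_\lambda$ by

$$\mathsf j(f)w_\lambda=\sum_{j<q}\lambda^{-j}(\ell_j(\partial)f)(0).$$

Consider the real exponential sums $F(\xi)=\sum_{k\in\Lambda}c_ke^{-k\cdot\xi}$. Let $\mathcal U_i$ be the space of Taylor terms of degree $i$ of those sums whose lower terms all vanish. These spaces make up the least space of de Boor and Ron (1990). Filtering the sums by their order of vanishing shows that $\sum_i\dim\mathcal U_i=\#\Lambda$. Differentiating $F$ shows that $\mathcal U_i\ne0$ implies $\mathcal U_{i-1}\ne0$ for $i\ge1$.

We shall need the following condition.

> **(H)** For each $k<q$, no nonzero complex homogeneous eigenpolynomial $P$ of $P\mapsto P\circ M^{-1}$, of degree $k$, satisfies $(\ell_{k-i}U)(\partial)P=0$ for all $i\le k$ and all $U\in\mathcal U_i$.

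### A.3 Reduction to one basis function

Let $C_*\ge1$ be the constant of Lemma A.1, which depends only on $\Omega$ and $\eta$. Assume (H) and

$$\mu^{q-s}>C_*^{\,q}. \tag{5}$$

In particular $s<q$. By Lemma A.1, each $f\in\mathcal D$ has a row $b$ over $\mathcal A_s$ with

$$f=b\boldsymbol h,\qquad J(f)=bZ,\qquad\|b\|_s\le C\|f\|_{C^q}. \tag{6}$$

Apply this to the entries of $\boldsymbol h$, stack the rows into a matrix $B$, and put $R=I-B$. Since $BZ=Z-I$,

$$R\boldsymbol h=0,\qquad RZ=I. \tag{7}$$

By Lemma A.2, for every $\lambda$ in some interval $(0,\lambda_0)$ there is a row $V$ over $\mathcal A_s$ such that $J(\boldsymbol h)(I-w_\lambda V)$ has entries in $\mathcal A_s$. The same is then true of $X=Z(I-w_\lambda V)$. Multiplication on the left by $R$ gives

$$RX+w_\lambda V=I .$$

Thus $(R,\,-w_\lambda)$ has a right inverse over $\mathcal A_s$. By Lemma A.3(a), it can be completed to an invertible matrix

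$$G=\begin{pmatrix}R&-w_\lambda\\ v&v_0\end{pmatrix}$$

over $\mathcal A_s$. Put $\psi=v\boldsymbol h$. By (7), $G$ sends the column $(\boldsymbol h;0)$ to $(0;\psi)$. Applying $G^{-1}$ gives

$$\boldsymbol h=\beta\psi \tag{8}$$

for some column $\beta$ over $\mathcal A_s$. By (6) and (8), **$\psi$ has order $s$.**

For the passage to all orders we need to know how far $\psi$ is unique. Let $\mathcal F(s,\lambda)$ be the left $\mathcal A_s$-submodule of $\widehat{\mathcal A}\oplus C_0(\Omega)$ generated by the pairs

$$y_0=(1,0)\qquad\text{and}\qquad(J(f)w_\lambda,\,f),\quad f\in\mathcal D.$$

It contains the entries of the column of pairs $\boldsymbol y=(Zw_\lambda,\boldsymbol h)$. By (6), these entries and $y_0$ generate it. By (7), $R\boldsymbol y-w_\lambda y_0=0$. Therefore

$$G\begin{pmatrix}\boldsymbol y\\y_0\end{pmatrix}=\begin{pmatrix}0\\(\zeta,\psi)\end{pmatrix},\qquad\zeta=vZw_\lambda+v_0 .$$

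So the single pair $(\zeta,\psi)$ generates $\mathcal F(s,\lambda)$.

The first component of any single generator has $1$ as a left multiple. It therefore has a nonzero constant term and is invertible in $\widehat{\mathcal A}$. Two single generators are multiples of one another, and cancelling their first components shows that the two multipliers are mutually inverse. Hence

$$\text{any two single generators of }\mathcal F(s,\lambda)\text{ differ by a unit of }\mathcal A_s. \tag{9}$$

### A.4 The lower bound in Theorem 3.2

Let $0<\bar\nu<N_--1$. Let $\Lambda$ consist of the centers of the $N_-$ cells contained in $\Omega$. An integer translation of $\phi$ only relabels the basis, so we may assume $0\in\Lambda$. Take $q=N_-$ and $\bar\nu+1<s<q$. Choose $m_0$ large enough for (5).

To verify (H), it is enough to choose the $\ell_j$ so that, for each $k<q$,

$$\sum_{i\le k}\ell_{k-i}\,\mathcal U_i\ \text{ is the space of all homogeneous polynomials of degree }k. \tag{10}$$

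For each $k$, the coefficient vectors for which (10) fails form an algebraic set. A finite union of proper algebraic sets cannot fill a real vector space. So it suffices to achieve (10) for each $k$ separately.

Fix $k$ and replace $\Lambda$ by a subset of $k+1$ points, which can only shrink the spaces $\mathcal U_i$. Their dimensions $n_i$ are positive for $0\le i\le i_0$, vanish afterwards, and sum to $k+1$. Hence

$$a_i:=n_{i+1}+\dots+n_{i_0}\le k-i\qquad(0\le i\le i_0).$$

Set $\xi=(t,1)$ and choose a real $t_0$ at which none of the Wronskians of $\mathcal U_0,\dots,\mathcal U_{i_0}$ vanishes. Then $\mathcal U_i$ contains polynomials vanishing at $t_0$ to each exact order $0,\dots,n_i-1$. Put

$$\ell_{k-i}=(\xi_1-t_0\xi_2)^{a_i}\,\xi_2^{\,k-i-a_i}.$$

The sum in (10) now contains polynomials vanishing at $t_0$ to each exact order $0,\dots,k$. It has dimension $k+1$, as required.

Section A.3 gives $\psi=v\boldsymbol h$ of order $s$. Truncate $v$ to a finite series $v'$ with $\|(v'-v)\beta\|_s<1$. By (8),

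$$\phi=v'\boldsymbol h=\bigl(1+(v'-v)\beta\bigr)\psi .$$

This function is $C^\infty$, vanishes outside $\Omega$, and has order $s$. Lemma A.5, with $\omega_l=2^{(\nu+1)l}$, shows that it attains every $\nu\in(0,\bar\nu]$. For a disc, both $N_-$ and $N_+$ equal $\pi\theta^2+O(\theta)$. ∎

### A.5 Existence in Theorem 3.1

Take $\Lambda=\{0\}$, so that $\mathcal U_0=\mathbb R$, and take $\ell_j=\xi_1^j$. Fix $m_0$ once and for all with $\mu>C_*^2$. For each integer $s\ge0$ take $q=2s+1$. Then (5) holds.

If $d=1$, the eigenpolynomials are the multiples of $x^k$. If $d=2$, nonresonance implies that the polynomials $(x_1+ix_2)^a(x_1-ix_2)^b$ have distinct eigenvalues, so every eigenpolynomial is a multiple of one of them. In either case a nonzero eigenpolynomial of degree $k$ has $\partial_1^kP\ne0$. Thus (H) holds for every $q$.

**Step 1: nested orbits.** By (9), the second components of the single generators of $\mathcal F(s,\lambda)$ form one orbit under the units of $\mathcal A_s$.

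If $\lambda$ changes slightly, $G$ remains invertible with the same bottom row, and $\psi=v\boldsymbol h$ does not change. The orbit is therefore locally constant in $\lambda$, and so is constant on $(0,\lambda_0)$. Call it $\mathcal O_s$. Its members belong to $C^s\cap C_0(\Omega)$ and have order $s$.

Passing from $s$ to $s+1$ adds to $J(f)w_\lambda$ only terms involving derivatives of order $j>s$. Their coefficients at level $m$ are $O(\mu^{-jm})$, so they lie in $\mathcal A_s$ and can be absorbed into a multiple of $(1,0)$. It follows that a single generator of $\mathcal F(s+1,\lambda)$ also generates $\mathcal F(s,\lambda)$ over $\mathcal A_s$. Taking $\lambda$ small enough for both orders gives

$$\mathcal O_{s+1}\subset\mathcal O_s .$$

**Step 2: the first orbit.** For $s=0$ we have $r=1$, $w_\lambda=1$ and $\boldsymbol h=\chi$. The bottom row $(1,0)$ makes $G$ invertible, so $\chi\in\mathcal O_0$. Lemma A.4 then gives $\phi_0\in\mathcal O_0$.

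**Step 3: the limit.** Fix $0<\delta<\log2$. Given $\phi_s\in\mathcal O_s$, write $\phi_s=u\psi$ with $\psi\in\mathcal O_{s+1}$ and $u$ a unit of $\mathcal A_s$. By Lemma A.3(b) there is a unit $u'$ of $\mathcal A_{s+1}$ such that $g_s=u'u^{-1}$ satisfies

$$\|g_s-1\|_s\le\delta\,2^{-s-1}.$$

Put $\phi_{s+1}=u'\psi=g_s\phi_s$, which lies in $\mathcal O_{s+1}$.

The norms increase with $s$. So for each fixed $s$, the products $g_t\cdots g_{s+1}g_s$ converge in $\mathcal A_s$ as $t\to\infty$. Their limit $U_s$ satisfies $\|U_s-1\|_s\le e^\delta-1<1$ and is therefore a unit. The functions $\phi_t$ converge uniformly to a function $\phi$, and $\phi=U_s\phi_s\in\mathcal O_s$ for every $s$.

Thus $\phi$ is $C^\infty$, vanishes outside $\Omega$, and has every order. Moreover

$$\|\phi-\phi_0\|_\infty\le(e^\delta-1)\|\phi_0\|_\infty,$$

which is below $\varepsilon$ for small $\delta$.

**Step 4: conclusion.** A family in a Hilbert space is a frame exactly when its synthesis map from $\ell^2$ is bounded and onto. Lemma A.5 with $\omega_l=\rho^{tl}$ therefore gives property 3.

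For property 2, take $\omega_l=\alpha_l^{-1/2}\rho^{ld/2}$. The ratios $\omega_{l+1}/\omega_l$ are bounded and are at least $\rho^{d/2}$, so Lemma A.5 applies. The space $\mathcal H_\omega$ in that lemma is the RKHS of the spectral density $S$. The range of the synthesis map is the RKHS of $K$, the series converging uniformly because $\sum\alpha_l<\infty$. By the open mapping theorem the norms are equivalent.

Property 1 is the case $\alpha_l=\rho^{-2\nu l}$, for which $S(\xi)$ is within constant factors of $(1+|\xi|)^{-2\nu-d}$. ∎

### A.6 Proof of Corollary 4.1

The first part is the standard argument for projection in a wrong inner product (Cleveland 1971). For unbiased weights $a$, let $E(a)$ and $E_\nu(a)$ be the mean squared errors under $K$ and $K_\nu$. Comparability gives $C_1^{-1}E_\nu\le E\le C_1E_\nu$ for some $C_1\ge1$. If $\hat a$ minimizes $E$, then

$$E_\nu(\hat a)\le C_1E(\hat a)\le C_1^2\min_aE_\nu(a).$$

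The levels above $L$ contribute at most $C\rho^{-2\nu L}(1+\|a\|_1)^2$ to $E(a)$. We have $E_\nu(a)\ge\sigma^2\|a\|_1^2/n$, and $E_\nu(a)\ge1/4$ when $\|a\|_1\le1/2$. Hence

$$(1+\|a\|_1)^2\le9(1+n/\sigma^2)E_\nu(a).$$

Under the stated condition on $L$, with a large enough constant, the omitted contribution is at most $E_\nu(a)/(2C_1)$. The same argument then applies. ∎

### Five useful lemmas

**Lemma A.1.** *There is a constant $C_*\ge1$, depending only on $\Omega$ and $\eta$, such that under (5) every $f\in\mathcal D$ has a representation (6).*

*Proof.* Let $|f|_i$ be the supremum of all derivatives of $f$ of order $i$ along unit vectors. Placing one derivative on each of $i$ convolution factors gives $|\chi|_i\le(cq/\eta)^i$ for $i\le q$, where $c$ depends only on $d$.

Let $f$ be smooth and supported within $2\eta$ of $Q$. Let $p_k$ be its Taylor polynomial of degree below $q$ at $M^{-m}k$. Then

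$$f-J_m(f)\boldsymbol h=\sum_k\chi(M^m\cdot-k)\,(f-p_k).$$

At most $N$ terms contribute at any point. On the support of a term, the derivatives of $f-p_k$ of order $q-i$ are at most $|f|_q(\theta\mu^{-m})^i/i!$. Leibniz's rule gives

$$|f-J_m(f)\boldsymbol h|_q\le N\sum_{i=0}^q\binom qi\frac{(cq\theta/\eta)^i}{i!}\,|f|_q\le C_*^{\,q}|f|_q,\qquad C_*=2Ne^{c\theta/\eta}.$$

In the same way, $|f-J_m(f)\boldsymbol h|_i\le C_q\,\mu^{-m(q-i)}|f|_q$ for $i<q$.

For $f\in\mathcal D$ define

$$e_0=f,\qquad b_m=J_m(e_{m-1}),\qquad e_m=e_{m-1}-b_m\boldsymbol h .$$

Step $m$ enlarges the support by at most $\theta\mu^{-m}$, so all supports stay within $2\eta$ of $Q$. The estimates above give

$$|e_m|_q\le C_*^{\,qm}|f|_q,\qquad \mu^{-mi}|e_m|_i\le C(C_*/\mu)^{qm}\|f\|_{C^q}\quad(i<q).$$

The second bound also controls the coefficients of $b_{m+1}$. By (5), $b=\sum_{m\ge1}b_m$ has the required norm and $e_m\to0$ uniformly. Hence $f=b\boldsymbol h$.

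For $\gamma\in\Gamma$ of level $j<m$, a change of summation index gives $J_m(\gamma h_i)=\gamma J_{m-j}(h_i)$. Therefore

$$b_m=J_m(f)-\sum_{1\le j<m}b_jJ_{m-j}(\boldsymbol h),$$

which says that $bZ=J(f)$. ∎

**Lemma A.2.** *Assume (H) and $s<q$. For every sufficiently small $\lambda>0$ there is a row $V$ over $\mathcal A_s$ such that $J(f)(I-w_\lambda V)$ has entries in $\mathcal A_s$ for all $f\in\mathcal D$.*

*Proof.* For an affine map $\delta$, define the matrix $T(\delta)$ by $\mathsf j(P\circ\delta)=\mathsf j(P)T(\delta)$ for polynomials $P$ of degree below $q$. Then $T(\delta\delta')=T(\delta)T(\delta')$. For fixed $\delta$ and $f$, Taylor's theorem gives

$$\mathsf j(f\circ\gamma\delta)=\mathsf j(f\circ\gamma)T(\delta)+O(\mu^{-qm}), \tag{11}$$

uniformly over the maps $\gamma$ of level $m$.

Let $e$ run through the integer vectors with $M^{-1}e\in[-1/2,1/2)^d$. Put $\delta_e(x)=M^{-1}(x+e)$ and $\tau_k(x)=x+k$. Each map of level $m+1$ is uniquely of the form $\gamma\delta_e$ with $\gamma$ of level $m$. By (4), the finite series $\Delta_k=\sum_e\tau_k\delta_e$ belongs to $\mathcal A_s$ for $k\in\Lambda$.

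Write $\equiv$ for equality up to entries in $\mathcal A_s$. For $m\ge1$, the coefficient of $\gamma\delta_e$ in $J(f)\Delta_k$ is $\mathsf j(f\circ\gamma\tau_{-k})$. Since $s<q$, (11) yields

$$J(f)\equiv J(f)\sum_eT(\delta_e)\delta_e,\qquad J(f)\Delta_k\equiv J(f)T(\tau_{-k})\Delta_0 .$$

For real rows $z_k$, to be chosen below, define

$$\Theta_e=T(\delta_e)-\sum_{k\in\Lambda}T(\tau_{-k})w_\lambda z_k,\qquad\Theta=\sum_e\Theta_e\delta_e .$$

The two congruences give

$$J(f)(I-\Theta)\equiv J(f)w_\lambda\sum_kz_k\Delta_k .$$

Suppose that all the matrices $\Theta_e$ have norm below $\mu^{-s}$ in a common operator norm. The products $\delta_{e_1}\cdots\delta_{e_m}$ are distinct, so $\|\Theta^m\|_s$ decays geometrically. Then $I-\Theta$ is invertible over $\mathcal A_s$, and

$$V=\Bigl(\sum_kz_k\Delta_k\Bigr)(I-\Theta)^{-1}$$

has the required property. It remains to choose the $z_k$.

Let $D_\lambda=T(x\mapsto x/\lambda)$, so that $w_\lambda=D_\lambda w_1$. As $\lambda\to0$,

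$$D_\lambda^{-1}T(\delta_e)D_\lambda=T\bigl(x\mapsto M^{-1}(x+\lambda e)\bigr)\longrightarrow T_0:=T(M^{-1}).$$

Also $D_\lambda^{-1}T(\tau_{-k})w_\lambda=T(\tau_{-\lambda k})w_1$.

Let $U\in\mathcal U_i$ be the lowest term of $F=\sum_kc_ke^{-k\cdot\xi}$. On polynomials, $\lambda^{-i}F(\lambda\partial)\to U(\partial)$. Therefore

$$\lambda^{-i}\sum_kc_kT(\tau_{-\lambda k})w_1\longrightarrow W_U,\qquad\text{where }\ \mathsf j(P)W_U=\mathsf j(U(\partial)P)\,w_1 .$$

Let $U$ run through bases of all the $\mathcal U_i$. Collect the columns on the left into a matrix $W^{(\lambda)}$, and their limits into $W$.

We claim that the columns of $W,T_0W,T_0^2W,\dots$ span $\mathbb R^r$. Otherwise, the complex polynomials $P$ with $\mathsf j(P)T_0^jW=0$ for all $j\ge0$ would form a nonzero space invariant under composition with $M^{-1}$. This space would contain an eigenpolynomial. It would be homogeneous, because the eigenvalues in degree $k$ have modulus $\mu^{-k}$. This contradicts (H).

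The pole assignment theorem (Wonham 1967) states that under this spanning condition, a real matrix $Y$ can be chosen to give $T_0-WY$ any real monic characteristic polynomial of degree $r$. Choose $Y$ so that $T_0-WY$ is nilpotent. Then choose an operator norm in which $\|T_0-WY\|<\mu^{-s}$.

Write $W^{(\lambda)}Y=\sum_kT(\tau_{-\lambda k})w_1y_k$ with real rows $y_k$, and put $z_k=y_kD_\lambda^{-1}$. Then $D_\lambda^{-1}\Theta_eD_\lambda\to T_0-WY$ for each of the finitely many $e$. For all small $\lambda$, the chosen norm conjugated by $D_\lambda$ is the required common norm. ∎

The next lemma uses a standard homotopy argument for Banach algebras; compare Corach and Larotonda (1984). It applies because the part of $\mathcal A_s$ of level zero consists of the real numbers.

**Lemma A.3.** *(a) An $r\times(r+1)$ matrix $F$ over $\mathcal A_s$ that has a right inverse forms the first $r$ rows of an invertible matrix over $\mathcal A_s$.*

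*(b) Every unit of $\mathcal A_s$ is a limit in $\mathcal A_s$ of elements that are units of every $\mathcal A_t$.*

*Proof.* For $0\le t\le1$ put $a^{[t]}=\sum_mt^ma_m$. The map $a\mapsto a^{[t]}$ is a contractive homomorphism, and $t\mapsto a^{[t]}$ is continuous. If $FY=I$, then

$$F^{[t']}=F^{[t]}\Bigl(I+Y^{[t]}\bigl(F^{[t']}-F^{[t]}\bigr)\Bigr).$$

The second factor is within distance $1/2$ of $I$ when $|t-t'|$ is small, uniformly in $t$. Subdividing $[0,1]$ gives $F=F^{[0]}H$, where $H$ is a finite product of such factors and so is invertible. The real matrix $F^{[0]}$ has rank $r$. Complete it to an invertible real matrix and multiply on the right by $H$. This proves (a).

The same argument writes a unit as $u=u_0(1+x_1)\cdots(1+x_n)$, where $u_0$ is a nonzero real number and $\|x_i\|_s\le1/2$. Each factor is $\exp y_i$, with $y_i=\log(1+x_i)\in\mathcal A_s$. Replace each $y_i$ by a finite truncation. The exponential of a finite series is a unit of every $\mathcal A_t$, which proves (b). ∎

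The contraction in the next proof is of the kind used by Filippov and Oswald (1995).

**Lemma A.4.** *Any two functions $f\in C_0(\Omega)$ for which $\bar f=\sum_kf(\cdot-k)$ is everywhere positive differ by a unit of $\mathcal A_0$.*

*Proof.* Fix such an $f$, and choose $c>0$ with $\kappa=\|1-c\bar f\|_\infty<1$. Let $g$ be continuous with compact support in $\Omega$. For large $m$, the series

$$a=c\sum_{\gamma\text{ of level }m}g(\gamma(0))\,\gamma$$

belongs to $\mathcal A_0$, and $\|a\|_0\le cN\|g\|_\infty$. By uniform continuity of $g$,

$$\|g-af\|_\infty\le\kappa\|g\|_\infty+o(1)\qquad(m\to\infty).$$

Such $g$ are dense in $C_0(\Omega)$. Iterating on the residual shows that every $g\in C_0(\Omega)$ equals $af$ with $\|a\|_0\le C_f\|g\|_\infty$. Hence every $f'$ sufficiently close to $f$ equals $(1+a)f$ with $\|a\|_0<1$. The orbit of $f$ is thus locally constant on the set of functions considered, and this set is convex. ∎

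**Lemma A.5.** *Let $\phi\in C^\infty\cap C_0(\Omega)$ have order $s$. Let $\omega_l>0$ satisfy $\rho^{t_1}\le\omega_{l+1}/\omega_l\le\rho^{t_2}$, where $0<t_1\le t_2<s$. For $f\in L^2$, let $f_j$ be the part of $f$ with frequencies $\rho^j\le1+|\xi|<\rho^{j+1}$. Let $\mathcal H_\omega$ be the space with squared norm $\sum_j\omega_j^2\|f_j\|_2^2$. Then the synthesis map*

$$c\longmapsto\sum_{l,k}\omega_l^{-1}\rho^{ld/2}c_{l,k}\,\phi_{l,k}$$

*is bounded from $\ell^2$ onto $\mathcal H_\omega$.*

*Proof.* Put $g_l=\rho^{ld/2}\sum_kc_{l,k}\phi_{l,k}$. Bounded overlap gives $\|g_l\|_{H^t}\le C_t\rho^{lt}\|c_l\|_{\ell^2}$ for every integer $t\ge0$. Use this with $t=0$ and with an integer $t>t_2$. The synthesized function $f$ then satisfies

$$\omega_j\|f_j\|_2\le C\sum_{l\ge j}\rho^{-t_1(l-j)}\|c_l\|_{\ell^2}+C\sum_{l<j}\rho^{-(t-t_2)(j-l)}\|c_l\|_{\ell^2}.$$

Young's inequality proves boundedness.

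Conversely, let $f\in\mathcal H_\omega$. Put $F_{j,k}(x)=\chi(x)f_j(A^{-j}(x+k))$. Then $F_{j,k}\in\mathcal D$ and $f_j=\sum_kF_{j,k}(A^j\cdot-k)$. The function $f_j\circ A^{-j}$ has frequencies in a fixed ball. With $q$ as in the definition of order, the local Sobolev inequality therefore gives

$$\sum_k\|F_{j,k}\|_{C^q}^2\le C\rho^{jd}\|f_j\|_2^2 .$$

Expand each $F_{j,k}$ as $a\phi$ with $\|a\|_s\le C\|F_{j,k}\|_{C^q}$. The part $a_m$ contributes basis functions of the original level $l=j+m_0m$. It contributes at most $C\rho^{(l-j)d}$ of them, with coefficients at most $C\rho^{-s(l-j)}\|F_{j,k}\|_{C^q}$.

For fixed $j$, a basis function receives contributions from at most $N$ values of $k$, because its copy of $\Omega$ must lie in $A^{-j}(\Omega+k)$. So the coefficients at level $l$ arising from $f_j$ have $\ell^2$ norm at most

$$C\rho^{-s(l-j)}\rho^{ld/2}\|f_j\|_2 .$$

The same bound holds when the contributions are replaced by their absolute values. The sum of the absolute values of all terms is therefore in $L^2$, and the series may be regrouped by level. In the normalization of the lemma, the resulting coefficients satisfy

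$$\|c_l\|_{\ell^2}\le C\sum_{j\le l}\rho^{-(s-t_2)(l-j)}\,\omega_j\|f_j\|_2 .$$

By Young's inequality $c\in\ell^2$, and its synthesis is $f$. ∎
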